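# A Lower Bound for Randomized Concurrent Disjoint Set Union against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of concurrency in the disjoint set union problem, with operations UNITE and SAMESET, on an asynchronous shared memory that supports read, write, and compare-and-swap. For $n$ elements, $m$ operations, and $p$ processes, where $4\le p\le n\le m$, we prove that an adaptive adversary can force every randomized linearizable wait-free algorithm to do
$$\Omega\left(m\,\frac{\sqrt{\log(np/m)}}{\log\log p}\right)$$
expected work. The best previous bound for unrestricted randomized algorithms was $\Omega(m\log\log(np/m))$, apart from the inverse-Ackermann term of the sequential problem. When $m\le np^{1-\epsilon}$ for a fixed $\epsilon>0$, our result raises the lower bound per operation from $\log\log p$ to $(\log p)^{1/2-o(1)}$, nearly the square root of the overhead in the algorithms of Jayanti and Tarjan. The bound needs no symmetry assumption and no limit on word size, and it holds even if a small constant fraction of the operations may give wrong answers.

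---

## 1 Introduction

In the *disjoint set union problem*, $n$ elements start in singleton sets. Operation UNITE$(x,y)$ merges the sets containing $x$ and $y$, and SAMESET$(x,y)$ reports whether these sets are equal. One process can do $m\ge n$ operations in $O(m\,\alpha(n,m/n))$ time, where $\alpha$ is an inverse of Ackermann's function [Tar75]. Anderson and Woll [AW91] asked how close $p$ asynchronous processes can come to linear speed-up. That is, by what factor must their total work exceed the sequential time?

Jayanti and Tarjan [JT16] gave a randomized algorithm, based on compare-and-swap (CAS), with expected work
$$O\left(m\left(\alpha\left(n,\frac{m}{np}\right)+\log\left(\frac{np}{m}+1\right)\right)\right).$$
Their analysis assumes that the order in which UNITEs take effect is independent of the random choices. Later work [JTB19, JT21] obtained the same bound against an adversarial scheduler, deterministically with double-word CAS and in expectation with a CAS that can write a random bit.

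The logarithmic term is necessary for a class of *symmetric* algorithms [JTB19, JT21]. This leaves open whether processes with the same task can do much better by dividing it, or by reorganizing parts of the data structure chosen at random. For unrestricted randomized algorithms, the best lower bound we know is that of Jayanti, Tarjan, and Boix-Adserà [JTB19]:
$$\Omega\left(m\left(\alpha\left(n,\frac mn\right)+\log\log\left(\frac{np}{m}+1\right)\right)\right).$$
Their wake-up method gives logarithmic amortized bounds for counters, stacks, and queues, but it left an exponential gap for set union. Closing this gap is posed as an open problem in [Jay22].

We prove that an adaptive adversary can force any randomized algorithm using read, write, and CAS to do $\Omega(m\sqrt{\log(np/m)}/\log\log p)$ expected work. For example, if $m=n=p$, the work per operation is at least $(\log p)^{1/2-o(1)}$. Thus no use of randomness or asymmetry brings the overhead down to a polynomial in $\log\log p$ against such an adversary. We do not close the remaining, nearly quadratic, gap.

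The idea of the proof is to hide a long path of UNITEs and make many processes follow it one edge at a time. Two requirements conflict. To keep the algorithm from shortening the path, the adversary must delay the processes that would touch it, and these delays could reveal the path. Also, an amortized algorithm may leave any few operations unfinished, so the UNITEs on the path must look like all the others.

We meet both requirements by having the adversary imagine a *reference execution* with no hidden path. It computes all delays from this execution, in a way that protects many possible paths at once. In the actual execution it resamples one UNITE at each level so as to form one of the protected paths. The resampled UNITEs have the same distribution as the others, and the delays say nothing about which protected path was chosen.

Several ingredients come from earlier work. Many processes do the same operation in lockstep, as in the lower bound of [JT16], and we order the steps of a round in the manner of P. Jayanti [Jay98]. Building deep trees in epochs goes back to the sequential lower bounds [FS89, ABR99]. Protecting a shrinking part of memory is the idea behind lower bounds for the write-all problem [KS92, BKRS96]. Lemma 4.1 adapts the random restriction argument of Beame and Håstad [BH89], and the use of restrictions to bound influence follows Linial, Mansour, and Nisan [LMN93].

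Section 2 gives the model and states the theorem. Section 3 constructs the reference execution, and Section 4 analyzes it. Section 5 plants the path and analyzes the queries. Section 6 completes the proof, and Section 7 discusses its scope.

## 2 Concurrent Set Union and Adaptive Adversaries

The processes are numbered from $1$ to $p$. They share a memory whose *cells* may hold values of any size and may have any initial contents. A *step* is a read, a write, or a CAS of one cell. The step CAS$(c,u,v)$ stores $v$ in $c$ and returns true if $c$ holds $u$; otherwise it changes nothing and returns false. The *work* of an execution is its number of steps, with each operation counted as at least one step. Local computation is free. Processes may run different programs and may know $n$, $m$, and $p$.

A process draws a fresh random string when it begins an operation and after each step. An *adaptive adversary* chooses the operations and the order of steps. It sees the entire history, including all strings drawn so far, and hence knows the next step of each process. It does not know strings not yet drawn.

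We call an algorithm *terminating* if a process that runs alone always finishes its operation with probability one. Wait-free and lock-free algorithms are terminating. Regard each UNITE$(x,y)$ as an edge joining $x$ and $y$. An answer to SAMESET$(x,y)$ is *wrong* if

- it is false, although $x$ and $y$ are connected by UNITEs that finished before the query began; or
- it is true, although $x$ and $y$ are not connected by UNITEs that began before the query finished.

A linearizable algorithm [HW90] gives no wrong answers. We write $\lg$ for the base-two logarithm.

**Theorem 2.1.** *There is a constant $\gamma>0$ with the following property. Let $4\le p\le n\le m$. Consider a terminating randomized algorithm for* UNITE *and* SAMESET *that uses read, write, and CAS. Suppose that against every adaptive adversary issuing $m$ operations, its expected number of wrong answers is at most $m/40$. Then some adaptive adversary issuing $m$ operations forces expected work at least*
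$$\gamma\, m\,\frac{\sqrt{\lg(np/m)}}{\lg\lg p}.$$

We fix the parameters of the proof now. For a small constant $\gamma_0\le 1/6$, let
$$K=\frac{np}{m},\qquad \lambda=\lceil 6\lg p\rceil,\qquad \tau=\left\lfloor \frac{\gamma_0\sqrt{\lg K}}{\lg\lambda}\right\rfloor .$$
An operation is *slow* if it takes at least $\tau$ steps. We shall make a constant fraction of the operations slow or wrong.

If $\tau=0$, the theorem holds for small $\gamma$ because the work is at least $m$. So assume $\tau\ge1$. Then $\lg p\ge\lg K\ge1/\gamma_0^2$, so by the choice of $\gamma_0$ we may assume that $p$ exceeds any given constant. Since $\tau\le\sqrt\lambda$, we may assume in particular that $\lambda\ge2560$ and $\lambda\ge40(\tau+1)$. Let
$$\eta=\frac1{10(\tau+1)},\qquad g=\left\lceil\lg\frac1\eta\right\rceil,\qquad t=g\tau,$$
$$b=\lambda^3,\qquad s=\lambda^{7t},\qquad a=\lambda^{9t},\qquad k=\lambda^{20t}.$$
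Then $5\le g\le\lg\lambda$, and hence
$$\lambda^{32t\tau}\le K\le p. \tag{1}$$

## 3 The Reference Execution

The adversary runs a sequence of *trials*. A trial starts with no operation in progress and uses only elements that no earlier operation has mentioned. Each process does at most one operation in a trial. Through the end of Section 5 we consider one trial, with a fixed starting configuration.

**Elements.** We group the elements of the trial into *blocks*. For $0\le j\le\tau$ there are $k^{\tau-j}$ blocks of *level* $j$, each with $a$ elements. These blocks form a complete $k$-ary tree whose leaves have level $0$. The single block of level $\tau$ has as its parent one further block, of level $\tau+1$. This last block has just two elements, one of which we call $z^*$. The trial uses at most $3ak^\tau$ elements.

For each element $y$ of level at most $\tau$, choose $f(y)$ independently and uniformly from the parent of the block of $y$. The execution has *epochs* $0,1,\dots,\tau$. Epoch $j$ issues many copies of UNITE$(y,f(y))$ for each $y$ of level $j$.

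**Processes.** Let $W=(\tau+1)g\le2t$. We use disjoint sets of processes, called *waves* $1,\dots,W+1$. Wave $i$ has $N_i=\lambda^{i-1}N_1$ processes, where $N_1$ is the largest multiple of $ak^\tau$ not exceeding $p/(4\lambda^W)$. By (1), $24ak^\tau\lambda^W\le K\le p$. It follows that
$$N_1\ge\frac{p}{8\lambda^W}\ge\frac mn\cdot3ak^\tau
\qquad\text{and}\qquad
\sum_i N_i\le2N_{W+1}\le\frac p2. \tag{2}$$

Each epoch uses the next $g$ waves. Wave $W+1$ is reserved for queries. The processes in the first wave of epoch $j$ are assigned in equal numbers to the elements of level $j$. Each process in a wave other than the last of its epoch is the *predecessor* of $\lambda$ processes in the next wave, which are assigned the same element. Thus every wave of the epoch is divided equally among the elements of level $j$.

**Rounds.** A wave runs in rounds, each with a set $Z$ of *forbidden* cells. A process of the current wave is *running* if it has begun its operation and has neither finished nor been halted. A running process is a *changer* of a cell $c\notin Z$ if its next step is a CAS that would change the value $c$ has at the start of the round. It is a *writer* of $c\notin Z$ if its next step is a write to $c$.

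---
**Algorithm 1**: One round with forbidden set $Z$.

1. Halt every running process whose next step accesses a cell in $Z$.
2. Give one step to each remaining running process, in the following order: first those that are neither changers nor writers, then the changers in increasing order by number, and then the writers in decreasing order by number.

---

The first changer of a cell succeeds and its other changers fail. If a cell has writers, the one of smallest number determines its value at the end of the round.

---
**Algorithm 2**: One epoch. For each of its $g$ waves in turn:

1. A process of the wave assigned to $y$ begins UNITE$(y,f(y))$ if this is the first wave of the epoch, or if its predecessor began an operation and has not finished it.
2. The wave runs for $\tau$ rounds.

---

An epoch has $t$ rounds in all. A process that is halted, or is unfinished when its wave ends, takes no more steps until the end of the trial. An element is *served* if some process assigned to it finishes during its epoch.

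**Variants.** We think of the random strings as drawn in advance, in a table with one entry for each process and each number of steps from $0$ to $\tau$. Section 6 shows that the adversary need not know the table in advance.

Let $y$ have level $j\le\tau$, and let $z$ be in the parent of its block. The *variant* $(y,z)$ is the run of epoch $j$ with $f(y)$ replaced by $z$, but with the same starting memory, forbidden sets, and table of strings. The *difference set* $\Delta(y,z)$ is the set of cells whose values at the end of this variant differ from their values at the end of epoch $j$.

There are at most $p^2$ variants. A cell in $\Delta(y,z)$ is accessed in one of the two runs being compared, so $|\Delta(y,z)|\le p\tau\le p^2$. Hence
$$\text{at most } p^4 \text{ cells belong to difference sets.} \tag{3}$$

**Forbidden sets.** Nothing is forbidden in epoch $0$. Each block of level $j$, for $1\le j\le\tau$, independently orders its $k$ children uniformly at random. The first child is its *heir*. The *chain* of a block consists of the block, its heir, the heir of its heir, and so on down to level $0$. Let $Z(B)$ be the union of the sets $\Delta(y,z)$ over all $y$ in blocks of the chain of $B$ and all $z$.

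Consider epoch $j\ge1$. For $0\le i\le t$, let $S_i$ be the set of blocks of level $j-1$ that are among the first $b^{t-i}$ children of their parents. Thus $S_0\supset S_1\supset\dots\supset S_t$, and $S_t$ is the set of heirs of level $j-1$. In round $i$ of the epoch, for $1\le i\le t$, the forbidden set is
$$\bigcup_{B\in S_i}Z(B).$$
This uses only difference sets from earlier epochs, so the definition is not circular. Epochs $0$ through $\tau$ form the *reference execution*.

## 4 Analysis of Unites

We first show that no cell lies in too many difference sets. A *$\pi$-restriction* of a set of bits leaves each bit free with probability $\pi$ and otherwise fixes it to a uniformly random value, independently for all bits. A *DNF of width $w$* is a disjunction of conjunctions of at most $w$ literals each. We use Håstad's switching lemma [Hås86] in the following form (see [O'D14, Chapter 4]).

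**Switching lemma.** *After a $\pi$-restriction, a DNF of width $w$ has a decision tree of depth less than $\lambda$, except with probability at most $(5\pi w)^\lambda$.*

Call a function $h$ of some bits *simple* if, for every value $v$, the condition $h=v$ has a decision tree of depth at most $\lambda$. A simple function stays simple under restriction.

**Lemma 4.1.** *Fix the starting memory of an epoch, its forbidden sets, and the table of strings. Fix two candidates $f_0(y)$ and $f_1(y)$ for each element $y$ of its level. Given a bit vector $x$, run the epoch with $f(y)=f_{x_y}(y)$. Let $\pi=(2560\lambda)^{-3t}$. Except with probability at most $3t\,2^{-\lambda}$, a $\pi$-restriction of $x$ makes the final value of every cell a simple function of the free bits.*

*Proof.* We use two observations. First, a disjunction of conjunctions, each of at most four conditions having decision trees of depth at most $\lambda$, is a DNF of width $4\lambda$. Second, if every condition $h=v$ is a DNF of width $w$, then $h$ takes at most $2^w$ values, because each value it takes has probability at least $2^{-w}$.

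We obtain the restriction in $3t$ stages, three per round. Each stage applies a $1/(2560\lambda)$-restriction to the bits still free. In each stage we name at most $2^{6\lambda}$ DNFs of width $4\lambda$. By the switching lemma, all of them acquire decision trees of depth at most $\lambda$, except with probability at most $2^{6\lambda}\cdot128^{-\lambda}=2^{-\lambda}$.

We show by induction that, if no stage fails, all cell values and process states are simple after each round. The state of a process includes whether it has begun, finished, or been halted. Initially all values and states are constant.

*First stage.* If a wave starts with this round, the initial state of each of its processes is determined by one bit of $x$ and by the state of its predecessor, if it has one. There are at most three possible initial states per process. We name the conditions defining them. After this stage all states are simple.

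*Second stage.* Each process has at most $2^\lambda$ possible states, so at most $p2^\lambda$ cells can be accessed in this round. For each such cell $c$ and each $q\in\{1,\dots,p+1\}$, we name two *flags*: "$c$ has a changer numbered below $q$" and "$c$ has a writer numbered below $q$." Each flag is a disjunction of conjunctions that specify the state of one process and the value of $c$. There are at most $2(p+1)p2^\lambda\le2^{6\lambda}$ flags.

*Third stage.* The new state of a process is determined by its old state, the old value of the cell that this state accesses, and one flag. The new value of an accessible cell $c$ is $v$ exactly when one of the following holds:

- Some process $q$ is a writer of $v$ to $c$, and $c$ has no writer numbered below $q$.
- Cell $c$ has no writer, some process $q$ is a changer of $c$ to $v$, and $c$ has no changer numbered below $q$.
- Cell $c$ has no writer and no changer, and its old value is $v$.

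Each case is a disjunction of conjunctions of at most four conditions on states, values, and flags. Thus every condition specifying a new state or value is a DNF of width $4\lambda$. By the second observation, at most $(p+p2^\lambda)2^{4\lambda}\le2^{6\lambda}$ of these conditions are satisfiable. We name them all. Inaccessible cells keep their values, so the induction is complete. □

The *influence* of epoch $j$ on a cell $c$ is
$$I_j(c)=\sum_{y\text{ of level }j}\ \Pr_z\big[c\in\Delta(y,z)\big],$$
where $z$ is uniform in the parent of the block of $y$.

**Lemma 4.2.** *For each $j$, with probability at least $1-p^{-2}$, every cell $c$ has $I_j(c)\le s$.*

*Proof.* Fix everything that determines epoch $j$ except the values of $f$ on level $j$. Generate these values as follows. Choose $f_0(y)$, $f_1(y)$, and $x_y$ independently and uniformly, and set $f(y)=f_{x_y}(y)$ and $f'(y)=f_{1-x_y}(y)$. Put each $y$ in a set $R$ independently with probability $\pi$. Then $f$, $f'$, and $R$ are independent. Given $f_0$ and $f_1$, fixing the bits of $x$ outside $R$ is a $\pi$-restriction.

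Suppose $f$ is such that some cell $c$ has $I_j(c)>s$. Given $f$, the number of $y\in R$ with $c\in\Delta(y,f'(y))$ is a sum of independent indicators. Its mean exceeds $\pi s\ge\lambda^t\ge4\lambda$. By Chebyshev's inequality, it exceeds $\lambda$ with probability at least $1/2$.

When it does, there are more than $\lambda$ free bits each of which, if flipped alone, changes the final value $v$ of $c$. A decision tree testing whether $c$ ends with value $v$ must query all these bits on input $x$. Hence the final value of $c$ is not simple. By Lemma 4.1, such an $f$ has probability at most $6t\,2^{-\lambda}\le p^{-2}$. □

**Lemma 4.3.** *Each process is halted in the reference execution with probability at most $1/\lambda$.*

*Proof.* Consider a process of epoch $j\ge1$, and condition on the earlier epochs and their variants. Except with probability $\tau p^{-2}$, all influences of these epochs are at most $s$. Assume this is so.

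Fix a cell $c$. An element $y$ of level below $j$ with $c\in\Delta(y,z)$ for some $z$ contributes at least $1/a$ to an influence on $c$. There are therefore at most $\tau sa$ such elements. Distinct blocks of level $j-1$ have disjoint chains, so $c\in Z(B)$ for at most $\tau sa$ blocks $B$ of that level.

Any $\lambda$ given blocks all belong to $S_0$ with probability at most $(b^t/k)^\lambda$. Thus the probability that $c\in Z(B)$ for at least $\lambda$ blocks of $S_0$ is at most
$$\left(\frac{\tau sab^t}{k}\right)^\lambda=(\tau\lambda^{-t})^\lambda\le2^{-\lambda}.$$
By (3), except with probability $p^42^{-\lambda}\le p^{-2}$, every cell lies in $Z(B)$ for fewer than $\lambda$ blocks of $S_0$. Assume this as well.

Now consider round $i$ of the epoch, and condition further on $f$, the table of strings, and $S_0,\dots,S_{i-1}$. This determines whether the process is running and which cell it accesses next. Each block of $S_{i-1}$ belongs to $S_i$ with conditional probability $1/b$. The cell is therefore forbidden with probability at most $\lambda/b$.

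The process runs for at most $\tau$ rounds. Its probability of being halted is at most $\tau\lambda/b+(\tau+1)p^{-2}\le1/\lambda$. □

Let $u_i$ be the expected fraction of wave $i$ that begins an operation. Let $v_i\le u_i$ be the expected fraction that begins one and does not finish it during the wave. Call wave $i$ *hard* if $u_i\ge\eta$ and $v_i\ge u_i/2$.

**Lemma 4.4.** *(i) If some wave is hard and the reference execution is stopped after this wave, the expected number of slow operations is at least $1/8$ of the expected number of operations.*

*(ii) If no wave is hard, then for each $j\le\tau$, a uniformly random element of level $j$ is served with probability at least $1-\eta$.*

*Proof.* (i) Let wave $i$ be hard. An operation that begins, is not halted, and does not finish during its wave is slow. By Lemma 4.3 and the inequality $1/\lambda\le\eta/4$, the expected number of these in wave $i$ is at least $(v_i-1/\lambda)N_i\ge u_iN_i/4$. The earlier waves contain at most $N_i/(\lambda-1)\le\eta N_i\le u_iN_i$ processes. The expected number of operations is thus at most $2u_iN_i$.

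(ii) The first wave of an epoch has $u_i=1$, and within the epoch $u_{i+1}=v_i$. These numbers never increase, and they fall by a factor of at least two whenever they are at least $\eta$. Since $2^{-g}\le\eta$, the last wave of the epoch has $v_i\le\eta$. If an element is not served, all processes assigned to it begin and none finishes. The last wave is divided equally among the elements, so the expected fraction of elements not served is at most $\eta$. □

## 5 Analysis of Queries

Assume in this section that no wave is hard. We modify the reference execution so that it contains a hidden path.

Let $B_{\tau+1}$ and $B_\tau$ be the blocks of levels $\tau+1$ and $\tau$, and let $B_\tau,B_{\tau-1},\dots,B_0$ be the chain of $B_\tau$. The *decoy tree* is a complete $b$-ary tree of depth $\tau+1$. Label each of its nodes of depth $j$ with an independent, uniformly random element of $B_j$. The difference set of an edge of this tree is $\Delta(y,z)$, where $y$ labels the parent and $z$ labels the child.

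Choose a uniformly random root-to-leaf path $\nu_0,\dots,\nu_{\tau+1}$ in the decoy tree, and let $y_j$ be the label of $\nu_j$.

---
**Algorithm 3**: The planted execution.

1. Run epochs $0$ through $\tau$ with $f(y_j)$ replaced by $y_{j+1}$ for every $j$. Use the table of strings and the forbidden sets of the *reference* execution.
2. Let every process of wave $W+1$ begin SAMESET$(y_0,z^*)$.
3. Run this wave for $\tau$ rounds. In round $i$, forbid the difference sets of all edges in the subtree of the decoy tree rooted at $\nu_i$.

---

Throughout, variants and difference sets are those of the reference execution.

**Lemma 5.1.** *Epoch $j$ of the planted execution consists of the same steps, with the same responses, as variant $(y_j,y_{j+1})$. After this epoch, for each $i\le j$, every cell of $\Delta(y_i,y_{i+1})$ has the value it has at the end of variant $(y_i,y_{i+1})$. Every other cell has the value it has after epoch $j$ of the reference execution.*

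*Proof.* We use induction on $j$. For $j=0$ the lemma holds by definition. Let $j\ge1$. At the start of epoch $j$, the planted and reference memories differ only in the sets $\Delta(y_i,y_{i+1})$ with $i<j$. These sets are contained in $Z(B_{j-1})$. Since $B_{j-1}$ is an heir, $Z(B_{j-1})$ is forbidden in every round of epoch $j$.

Thus no step of the epoch sees or changes a cell on which the two memories differ. The processes of the epoch have taken no earlier steps in the trial, so they behave exactly as in variant $(y_j,y_{j+1})$. The claim about memory now follows from the definition of $\Delta(y_j,y_{j+1})$. □

**Lemma 5.2.** *With probability at least $9/10$, all of $y_0,\dots,y_\tau$ are served in the planted execution.*

*Proof.* Fix $j$. Epoch $j$ of the reference execution and its variants are determined by the strings, the values of $f$ on levels at most $j$, and the orderings chosen by blocks of level at most $j$. Block $B_j$ is determined by the orderings chosen by higher blocks. It is therefore independent of these data, and it is uniform among the blocks of level $j$. Hence, independently of these data, $y_j$ is a uniform element of level $j$ and $y_{j+1}$ is a uniform element of the parent of its block.

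Replacing $f(y_j)$ by $y_{j+1}$ thus resamples a random coordinate of $f$ on level $j$, which preserves the joint distribution of $f$ and $y_j$. The starting memory and the forbidden sets of epoch $j$ do not depend on $f$ on level $j$. So the probability that $y_j$ is served in variant $(y_j,y_{j+1})$ equals the probability that a uniform element of level $j$ is served in the reference execution.

By Lemmas 4.4(ii) and 5.1, $y_j$ fails to be served in the planted execution with probability at most $\eta$. Summing over $j$ gives $(\tau+1)\eta=1/10$. □

Call the decoy tree *sparse* if no cell lies in the difference sets of $\lambda$ pairwise node-disjoint edges. This property does not depend on the choice of path.

**Lemma 5.3.** *The decoy tree is sparse with probability at least $1-(\tau+2)p^{-2}$.*

*Proof.* Condition on all the random choices that define the reference execution. By Lemma 4.2, all influences are at most $s$, except with probability $(\tau+1)p^{-2}$. Assume this is so, and fix a cell $c$.

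The two labels of an edge from depth $j$ to depth $j+1$ are independent and uniform, and $|B_j|=a$. So the difference set of the edge contains $c$ with probability at most $I_j(c)/a\le s/a$. These events are independent for node-disjoint edges. The tree has at most $2b^{\tau+1}$ edges, so $c$ violates sparseness with probability at most
$$\left(2b^{\tau+1}s/a\right)^\lambda=\left(2\lambda^{3\tau+3-2t}\right)^\lambda\le2^{-\lambda}.$$
By (3), summing over cells gives at most $p^{-2}$. □

**Lemma 5.4.** *Each query in the planted execution is slow or wrong with probability at least $1/5$.*

*Proof.* Condition on all random choices except the path in the decoy tree. This fixes $y_0$, and hence the arguments of the queries. We claim:

(∗) For $0\le i\le\tau$, the first $i$ rounds of the query wave are determined by $\nu_i$.

Node $\nu_i$ determines its ancestors, and hence the forbidden sets of these rounds. For $j\ge i$, the edge $(\nu_j,\nu_{j+1})$ lies in the subtree of $\nu_i$, so $\Delta(y_j,y_{j+1})$ is forbidden in all of these rounds. By Lemma 5.1, every cell outside these sets starts the wave with a value determined by $y_0,\dots,y_i$. This proves (∗).

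Fix a process $q$ of the query wave. We first bound its probability of being halted. Suppose the tree is sparse. By (∗), $\nu_{i-1}$ determines the cell $c$, if any, that $q$ is about to access in round $i$. The subtrees of the $b$ children of $\nu_{i-1}$ are node-disjoint, so fewer than $\lambda$ of them have an edge whose difference set contains $c$. Since $\nu_i$ is a uniform child, $c$ is forbidden with probability at most $\lambda/b$. By Lemma 5.3, the overall probability that $q$ is halted is at most $\tau\lambda/b+(\tau+2)p^{-2}\le1/\lambda$.

Define the *guess* of $q$ to be its answer if it finishes during the wave, and true otherwise. Define the *target* to be the truth value of $y_{\tau+1}=z^*$. By (∗), the guess does not depend on which child of $\nu_\tau$ is $\nu_{\tau+1}$. Each child of $\nu_\tau$ has label $z^*$ independently with probability $1/2$. By Chebyshev's inequality, the fraction with this label is between $1/3$ and $2/3$, except with probability at most $9/b$. Thus the guess differs from the target with probability at least $\frac13(1-9/b)\ge\frac13-\frac1\lambda$.

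The UNITEs of the trial join each element of level at most $\tau$ to just one element of the next level. They form a forest whose roots are the two elements of $B_{\tau+1}$, and the root above $y_0$ is $y_{\tau+1}$. If the target is false, an answer of true is therefore wrong. If the target is true and $y_0,\dots,y_\tau$ are all served, an answer of false is wrong.

Suppose now that the guess differs from the target, that $y_0,\dots,y_\tau$ are all served, and that $q$ is not halted. Then $q$ either takes $\tau$ steps or gives a wrong answer. By Lemma 5.2, this happens with probability at least
$$\frac13-\frac1\lambda-\frac1{10}-\frac1\lambda\ge\frac15. \qquad\square$$

## 6 Proof of the Lower Bound

**Lemma 6.1.** *From any starting configuration of a trial, an adaptive adversary can run a trial in which the expected number of slow or wrong operations is at least $1/10$ of the expected number of operations. The trial issues between $N_1$ and $p/2$ operations and ends, with probability one, with no operation in progress.*

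*Proof.* Whether a wave is hard depends only on the algorithm and the starting configuration, both of which the adversary knows. If some wave is hard, the adversary runs the reference execution through that wave, and Lemma 4.4(i) applies. Otherwise it runs the planted execution. This has at most $2N_{W+1}$ operations, and by Lemma 5.4 at least $N_{W+1}/5$ are slow or wrong in expectation. In both cases all of wave $1$ begins, and (2) bounds the number of operations by $p/2$.

We must check that the adversary can produce these executions without foreseeing any string. It chooses $f$, the orderings, the labels, and the path at the start of the trial. At the end of each epoch, it has seen the table entries that the processes of the epoch actually drew. It draws the remaining entries for these processes itself. Every entry is a fresh sample when drawn, so the table and the adversary's choices have the joint distribution assumed in Sections 3 through 5.

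With these entries the adversary can simulate the reference version of the epoch and all its variants. The forbidden sets of an epoch, and those of the query wave, depend only on the adversary's choices and the entries of earlier epochs. They are thus known when needed. To run a round, the adversary needs in addition only the current memory and the next step of each process.

Finally, the adversary lets the unfinished operations run to completion one at a time. This is possible because the algorithm is terminating, and it cannot decrease the number of slow or wrong operations. □

*Proof of Theorem 2.1.* The adversary starts a new trial, on unused elements, as long as it has issued at most $m/2$ operations. A trial issues at most $p/2\le m/2$ operations, so the trials together issue more than $m/2$ and at most $m$. By (2), a trial uses at most $(n/m)N_1$ elements, and it issues at least $N_1$ operations. Hence $n$ elements suffice. After the last trial, the adversary issues arbitrary queries to bring the total to $m$.

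Apply Lemma 6.1 to each trial, conditioned on the preceding history, and sum over the trials. The expected number of slow or wrong operations is at least $m/20$. The expected number of wrong ones is at most $m/40$, so the expected work is at least $\tau m/40$. Since $\tau\ge\gamma_0\sqrt{\lg K}/(2\lg\lambda)$ and $\lg\lambda=O(\lg\lg p)$, the theorem follows. □

**Corollary 6.2.** *Fix $\epsilon>0$, and let $4\le p\le n\le m\le np^{1-\epsilon}$. Every randomized linearizable wait-free algorithm for* UNITE *and* SAMESET *that uses read, write, and CAS does $\Omega(m\sqrt{\log p}/\log\log p)$ expected work against some adaptive adversary.*

*Proof.* Such an algorithm is terminating and gives no wrong answers, and $np/m\ge p^\epsilon$. □

**Remark.** Theorem 2.1 also holds if we allow the randomized CAS of [JT21], which atomically replaces a null value by a random bit. In the analysis, treat the bit as one more table entry. To order a round, the adversary needs to know only whether the CAS would change its cell, and this does not depend on the bit. The theorem therefore applies in the model in which the randomized upper bound of [JT21] holds against an adversarial scheduler.

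## 7 Remarks

We have shown that, against an adaptive adversary and for $m\le np^{1-\epsilon}$, the overhead of randomized set union from read, write, and CAS is at least a fixed power of $\log p$. The main open problem is to find the correct power. Our construction needs $\tau$ levels, each with fan-in exponential in $\tau$, so it cannot give more than $\sqrt{\log p}$.

The adversary uses the past random choices of the algorithm and the addresses of pending steps. Our proof says nothing about oblivious adversaries. It also does not cover double-word CAS or fetch-and-add. For the latter, Lemma 4.1 fails, because one round can make a cell depend on every input.

Finally, we have used the formulation of [AW91, JT16], whose query is SAMESET. In the formulation of [JT21], the query is FIND, which returns a representative of a set. Replacing each SAMESET in Section 5 by two FINDs gives the same asymptotic bound for any linearizable algorithm whose representatives change only at steps of UNITEs. Without this condition, an unfinished UNITE could be linearized between the two FINDs. We leave open whether an algorithm can exploit this freedom.
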